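\documentclass[12pt, authoryear]{elsarticle}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Universality of two player games:\\
potential games plus one Rock-Paper-Scissors cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A symmetric two player game is the sum of a potential game and a linear
combination of \emph{Rock-Paper-Scissors} games. We show that a single term in
this combination is enough for the one-population replicator dynamics to
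approximate, as its long run behavior, any flow without rest points. Given a
smooth vector field without zeros on a closed manifold, we construct a game,
with a large number of strategies, such that (a) its anti-potential part is one
Rock-Paper-Scissors game on three strategies, (b) its anti-zero-sum part has
exactly one positive eigenvalue, (c) its replicator dynamics is permanent, and
(d) almost every orbit converges to an embedded copy of the manifold, on which
the vector field is arbitrarily $C^r$-close to the given one. Properties (c)
and (d) hold for all nearby games. Neither the cycle nor the positive
eigenvalue can be removed, and no vector field with two nondegenerate zeros can
be realized in this way.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Two classes of games account for much of what is known about convergence in
evolutionary game theory. In potential games the replicator dynamics climbs the
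potential, and in strictly stable games it converges to the unique Nash
equilibrium \citep{HS98, HSa09}. Outside of these classes one finds attracting
equilibria which are not evolutionarily stable, limit cycles and chaos
\citep{Zeeman80, ACT80}.

\citet{HR11} measure the distance of a game from these classes by an orthogonal
decomposition \citep[see also][]{CMOP11}. The obstruction to being a potential
game is the \emph{anti-potential part}, which they show to be a combination of
Rock-Paper-Scissors games. The obstruction to being a stable game is the
positive spectrum of the \emph{anti-zero-sum part}. They propose to read the
dynamics off these components, and they construct Zeeman games by adding a
cyclic game to an indefinite anti-zero-sum game. It is natural to hope for a
hierarchy in which few cycles, or few positive eigenvalues, allow only simple
long run behavior.

We show that this hierarchy collapses at its first level. Every flow without
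rest points on a closed manifold is, up to an arbitrarily small $C^r$ error,
the long run behavior of a game with \emph{one} Rock-Paper-Scissors cycle and
\emph{one} positive eigenvalue (Theorem \ref{thm:main}). The number of
strategies depends on the flow and on the error, but the cycle always involves
just three of them. The manifold attracts almost every initial condition, no
strategy dies out, and both properties survive any small change of the payoffs.

The first result of this kind is due to \citet{Smale76}, who embedded arbitrary
flows as attractors of competitive systems. His growth rates are arbitrary
nonlinear functions, whereas those of a game are linear. For linear growth
rates the closest results are by \citet{KV13}, who obtain all hyperbolic
dynamics in Lotka-Volterra systems, and by \citet{AFP21, AFP23}, who use the
embedding of \citet{BG89} to approximate any flow on a simplex over a finite
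time, and to simulate Turing machines, by replicator dynamics. These
constructions rely on degenerate matrices with conserved quantities. The
prescribed dynamics takes place on one level set of these quantities, so it
does not attract the neighboring states, and the anti-potential part is not
controlled. Strange attractors are also known in particular families of games
\citep[e.g.][]{PR22}. \citet{COP13} show that several learning rules approach a
set of approximate equilibria in near-potential games, which leaves open the
motion within that set.

The difficulty is that one cycle provides only one scalar feedback signal, and
this signal has to govern the whole phase space. We first encode the flow in
the amplitudes of fast oscillators, by a small perturbation of a linear
rotation. Different frequencies can share one signal, so the system reduces to
a single scalar equation. This equation is then simulated by a chain of species
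with one feedback link. Finally a separation of population sizes turns the
chain into a potential game and the link into Rock-Paper-Scissors.

Several ingredients are borrowed. That a rank one term can make a gradient
system complicated was shown for parabolic equations by \citet{FP90}.
\citet{RT71} produced strange attractors by perturbing rotations, the rapidly
twisting maps we use are of the type introduced by \citet{Nash54}, and
recovering a state from one observable goes back to \citet{Takens81}. The use
of a layer of fast variables to approximate a nonlinearity follows
\citet{Vakulenko00}.

The theorem has the following consequences and complements.

\medskip \noindent \textbf{Boundary of the convergence theory:} Potential games
and stable games have no interior attractor without rest points. Changing a
single payoff entry of a game that is both potential and strictly stable is
enough to obtain, approximately, every flow without rest points.

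\smallskip \noindent \textbf{Size of the anti-potential part:} The ratio of the
anti-potential part to the anti-zero-sum part can be taken as small as we wish.
Thus no bound on this ratio which is independent of the number of strategies
guarantees simple dynamics.

\smallskip \noindent \textbf{Robust chaos:} There are open sets of games,
containing games with one cycle, in which almost every orbit fills out a copy
of a prescribed transitive Anosov flow.

\medskip
Section 2 states and proves the main theorem. In Section 3 we discuss its
sharpness and give applications. Three auxiliary lemmas are proved in the
Appendix.

\section{Realization of Flows by Games with One Cycle}

\subsection{Games with one Rock-Paper-Scissors component}

A symmetric game with $l$ strategies is an $l\times l$ matrix $A$. Its
replicator dynamics on the simplex $\Delta$ is
\begin{equation}
\dot x_i=x_i\big((Ax)_i-x^TAx\big). \label{eq:rep}
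\end{equation}
It is \emph{permanent} if every interior orbit eventually stays in one fixed
compact subset of $\mathrm{int}\,\Delta$. Let $P=I-\frac1l\one\one^T$ be the
orthogonal projection onto the tangent space $T\Delta$. In the decomposition of
\citet{HR11} the anti-potential and anti-zero-sum parts of $A$ are
\begin{equation*}
\tfrac12P(A-A^T)P\qquad\text{and}\qquad\tfrac12P(A+A^T)P .
\end{equation*}
The game is a potential game when the first vanishes. It is stable (strictly
stable) when the second is negative semidefinite (definite) on $T\Delta$.

A small computation explains the role of Rock-Paper-Scissors. For distinct
strategies $i,j,k$ put $a=e_i-e_k$ and $b=e_j-e_k$. The game $-ab^T$ describes
a one-way influence of the quantity $b^Tx$ on payoffs, and
\begin{equation}
-ab^T=-\tfrac12(ab^T+ba^T)+\tfrac12N,\qquad
N=\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}
\text{ on the strategies }i,j,k, \label{eq:rps}
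\end{equation}
all other entries of $N$ being zero. So one such influence costs exactly one
Rock-Paper-Scissors game. Below, ``smooth'' means $C^\infty$, and a closed
manifold is a compact smooth manifold without boundary.

\begin{theorem}[Universality]
\label{thm:main}
Let $X$ be a smooth vector field without zeros on a closed manifold $M$, let
$r\ge1$ be an integer and let $\varepsilon>0$. There exist $l$ and an
$l\times l$ game
\begin{equation*}
A=S+\eta N,\qquad S=S^T,
\end{equation*}
with $N$ as in (\ref{eq:rps}), such that\newline
(1) $PSP$ has one positive and $l-2$ negative eigenvalues on $T\Delta$, and
$0<\eta<\varepsilon\|PSP\|$.\newline
Moreover, for every game in a neighborhood of $A$ in the space of all
$l\times l$ matrices:\newline
(2) The dynamics (\ref{eq:rep}) is permanent.\newline
(3) There is a $C^{r+1}$ embedding of $M$ onto a normally attracting invariant
manifold $\Lambda\subset\mathrm{int}\,\Delta$, and the vector field $Y$ which
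(\ref{eq:rep}) induces on $M$ satisfies $\|Y-X\|_{C^r}<\varepsilon$.\newline
(4) The orbits converging to $\Lambda$ fill an open set of full Lebesgue
measure in $\Delta$, and each of them is asymptotic to an orbit in $\Lambda$.

Statements (2)--(4) can also be achieved with a matrix $A$ which differs in a
single entry from a strictly stable potential game.
\end{theorem}

We fix $M$, $X$ and $r$ for the rest of this section.

\subsection{Invariant manifolds and persistence}

The proof passes through several vector fields, and we first name the property
which is handed from each to the next. A compact invariant manifold $\Lambda$
without boundary of a flow $\varphi^t$ is \emph{$k$-normally hyperbolic} if the
ambient tangent bundle along $\Lambda$ has a continuous invariant splitting
$E^s\oplus T\Lambda\oplus E^u$ and, for some $C$, $\mu\ge0$, $\lambda>k\mu$ and
all $t\ge0$,
\begin{equation*}
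\|d\varphi^{\pm t}|_{T\Lambda}\|\le Ce^{\mu t},\qquad
\|d\varphi^{t}|_{E^s}\|\le Ce^{-\lambda t},\qquad
\|d\varphi^{-t}|_{E^u}\|\le Ce^{-\lambda t}.
\end{equation*}
It is \emph{$k$-normally attracting} if also $E^u=0$. As usual, when the
linearized flow is block triangular it suffices to check these rates on the
diagonal blocks. The points whose orbits converge to $\Lambda$ form a countable
union of $C^1$ submanifolds of codimension $\dim E^u$. If $E^u=0$ they form an
open set, and each of these orbits is asymptotic to an orbit in $\Lambda$
\citep[Theorem 4.1]{HPS77}.

By a \emph{chain transitive set} we mean a nonempty compact invariant set in
which any two points are joined, for all $\delta,T>0$, by a
$(\delta,T)$-pseudo-orbit lying in the set. Such sets are connected. They
include the $\omega$-limit sets of orbits with compact forward closure, and
their images under semiconjugacies are chain transitive. If a continuous
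function is strictly monotone along orbits outside a compact invariant set, on
which it takes finitely many values, then every chain transitive set lies in
that set \citep[see][Sections 5 and 6]{Benaim99}.

We say that a vector field \emph{carries} a vector field $Y$ of $M$ \emph{on a
set} $K$ if it has disjoint compact invariant manifolds
$\Lambda_0,\dots,\Lambda_q$ in the interior of $K$ such that
\begin{enumerate}
\item[(i)] $\Lambda_0$ is $(r+1)$-normally attracting, and is the image of a
$C^{r+1}$ embedding of $M$ under which the field pulls back to $Y$;
\item[(ii)] $\Lambda_1,\dots,\Lambda_q$ are $1$-normally hyperbolic with
$E^u\neq0$;
\item[(iii)] every chain transitive set contained in $K$ lies in some
$\Lambda_i$.
\end{enumerate}
When $K$ is the whole phase space we omit it. The next lemma, proved in the
Appendix, restates standard results in this language.

\begin{lemma}[Persistence]
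\label{lem:persist}
Suppose that a smooth vector field $V$ carries $Y$ on a compact set
$K$.\newline
(1) Every $V'$ which is sufficiently $C^{r+1}$-close to $V$ near $K$ carries on
$K$ a field $Y'$, and $Y'\to Y$ in $C^r$ as $V'\to V$.\newline
(2) Consider a smooth system $\dot\xi=a(\xi,\psi)$,
$\tau\dot\psi=b(\xi,\psi)+\tau c(\xi,\psi)$, where $a(\xi,0)=V(\xi)$,
$b(\xi,0)=0$, and $d_\psi b(\xi,0)$ is diagonal with negative diagonal entries.
There is $\psi_*>0$ such that for small $\tau>0$ this system carries on
$K\times\{|\psi|\le\psi_*\}$ a field which tends to $Y$ in $C^r$ as $\tau\to0$.
\end{lemma}

\subsection{Flows as perturbations of a rotation}

We begin with the choice of frequencies. For $n\ge1$ split
\begin{equation*}
(1+s)^{2n}=E(s)+O(s)
\end{equation*}
into its even and odd parts, and put $Q_\kappa=E+\kappa O$. This polynomial is
monic of degree $2n$ and has constant term $1$. We write $D=d/dt$. The
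following facts are proved in the Appendix.

\begin{lemma}
\label{lem:poly}
(1) The roots of $E$ are $\pm\ii\omega_j$, where
$\omega_j=\tan\frac{(2j-1)\pi}{4n}$, $j=1,\dots,n$.\newline
(2) Let $0<\kappa\le1$. The roots of $Q_\kappa$ have negative real parts.
There is a constant $C_\kappa$ such that, if $v$ is bounded on $\R$ together
with its first $2n-1$ derivatives and
\begin{equation*}
E(D)v+k(t)\,O(D)v=\Psi(t),\qquad \kappa\le k(t)\le1,
\end{equation*}
then $\sup|O(D)v|\le C_\kappa\sup|\Psi|$.
\end{lemma}

For small $\kappa\ge0$ let $\mu_j(\kappa)$ be the root of $Q_\kappa$ near
$\ii\omega_j$, and let $L_\kappa=\mathrm{diag}(\mu_j(\kappa))$. We regard
$\Cx^n$ as a real vector space with inner product
$\langle\cdot,\cdot\rangle$, so that $L_0$ generates a rotation. In the next
proposition it is essential that $n$ does not depend on $\nu$.

\begin{proposition}[Oscillators]
\label{prop:osc}
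There is an $n$ with the following property. For every $\nu>0$ there are
$\kappa\in(0,1)$ and a smooth bounded map $f:\Cx^n\to\Cx^n$ with
$\|L_\kappa-L_0\|\le\nu$ and $\sup\|df\|\le\nu$ such that
$V(Z)=L_\kappa Z+f(Z)$ carries $\kappa X$.
\end{proposition}

\begin{proof}
Choose $\mu\geq 0$ such that the differential of the flow of $X$ is
$O(e^{\mu|t|})$, and fix $\lambda>(r+1)\mu$. Since $X$ has no zeros, $M$ is
covered by finitely many flow boxes. Hence there are smooth real functions
$a_\alpha,t_\alpha$ on $M$, $\alpha=1,\dots,k$, with
\begin{equation*}
\sum_\alpha a_\alpha^2=1,\qquad Xt_\alpha=1\ \text{ on the support of }a_\alpha .
\end{equation*}
Take an embedding $\iota:M\to\R^{d_0}$, and set $d=3d_0$ and $n=kd$. For $R>0$
define the embedding
\begin{equation*}
\iota_R=\one+c\,(\iota,\cos R\iota,\sin R\iota):M\to\R^d,
\end{equation*}
where sine and cosine act on each coordinate. The constant $c>0$ is independent
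of $R$ and is so small that $|\iota_R-\one|<1/4$. We identify $M$ with
$\iota_R(M)$. Let $\mathcal T$ be a thin tubular neighborhood of $M$ and let
$\pi:\mathcal T\to M$ be the nearest point projection. Since $\iota_R$
stretches every tangent vector by a factor of order $R$, we have for
$\mathcal T$ thin enough
\begin{equation}
|\nabla(t_\alpha\circ\pi)|\le C/R\quad\text{on }\mathcal T, \label{eq:stretch}
\end{equation}
with $C$ independent of $R$.

\emph{The amplitudes.} Let $U_0$ be smooth on $[0,\infty)$, with $U_0'<0$ on
$(0,1)$ and $U_0'>0$ on $(1,\infty)$, such that $U_0'(s)=-s$ near $0$,
$U_0(s)=(s-1)^2/2$ on $[1/2,3/2]$, and $U_0'(s)=1$ for large $s$. We choose a
smooth function $U$ on $[0,\infty)^d$ which equals
$\frac12\mathrm{dist}(\rho,M)^2$ on $\mathcal T$ and equals
$\sum_iU_0(\rho_i)$ for $|\rho-\one|\ge1/2$, and which in between is a Morse
function without local minima. This is possible because the region in between
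is a connected cobordism whose lower boundary $\partial\mathcal T$ is nonempty,
and in such a cobordism all critical points of index $0$ can be cancelled
\citep[Theorem 8.1]{Milnor65}. The critical points with $|\rho-\one|\ge1/2$ are
the points of $\{0,1\}^d\setminus\{\one\}$. So outside $M$ there are finitely
many critical points, all nondegenerate and none a local minimum.

Using the normal connection, lift $X$ to a field $\tilde X$ on $\mathcal T$
which preserves the distance to $M$. Let $\chi$ be a cutoff function supported
in $\mathcal T$ and equal to $1$ near $M$, and put
$F=\chi\tilde X-\lambda\nabla U$. Along $F$ we have
$\dot U=-\lambda|\nabla U|^2$. On $M$ the field $F$ equals $X$, and it
contracts the normal directions at rate $\lambda$.

\emph{The phases.} Write $Z=(Z^1,\dots,Z^d)$ with $Z^i\in\Cx^k$. Label the
frequencies accordingly as $\omega_{i\alpha}$, and let $L^i_\kappa$ be the
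$i$th block of $L_\kappa$. Define $s^i,p^i:M\to\Cx^k$ by
\begin{equation*}
s^i_\alpha=a_\alpha\,e^{\ii\omega_{i\alpha}t_\alpha/\kappa},\qquad
p^i_\alpha=(Xa_\alpha)\,e^{\ii\omega_{i\alpha}t_\alpha/\kappa}.
\end{equation*}
Then $|s^i|=1$ and $\langle s^i,p^i\rangle=0$. The operator
$J^i\zeta=\langle s^i,\zeta\rangle p^i-\langle p^i,\zeta\rangle s^i$ is
antisymmetric and maps $s^i$ to $p^i$, so
\begin{equation}
\kappa Xs^i=(L_0^i+\kappa J^i)s^i. \label{eq:section}
\end{equation}
In the polar coordinates $Z^i=\rho_i\zeta^i$, $|\zeta^i|=1$, define a vector
field $V_0$ by
\begin{equation}
\dot\rho=\kappa F(\rho),\qquad
\dot\zeta^i=L_0^i\zeta^i+\kappa\chi(\rho)\Big[J^i\zeta^i
+\lambda\big(s^i-\langle s^i,\zeta^i\rangle\zeta^i\big)\Big], \label{eq:polar}
\end{equation}
where $s^i$ and $J^i$ are evaluated at $\pi(\rho)$. Where
$|\rho-\one|\geq 1/2$ the blocks are uncoupled, and
$\dot Z^i=(L_0^i+\kappa\lambda)Z^i$ near $Z^i=0$. Hence $V_0$ is smooth on
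$\Cx^n$. Let $\chi_\infty$ be a smooth function with values in $[0,1]$, equal
to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$, and define $V$ blockwise by
\begin{equation*}
V^i(Z)=V_0^i(Z)+\chi_\infty(\rho_i)(L^i_\kappa-L^i_0)Z^i .
\end{equation*}

The map $f(Z)=V(Z)-L_\kappa Z$ is bounded. For fixed $R$, every term of $df$ is
$O(\kappa)$ uniformly, except those in which an exponential is differentiated.
In these the factor $1/\kappa$ cancels the factor $\kappa$ in
(\ref{eq:polar}), and (\ref{eq:stretch}) applies. Therefore
\begin{equation*}
\sup\|df\|\le C'/R+C_R\,\kappa ,
\end{equation*}
where $C'$ is independent of $R$ and $\kappa$. We obtain the required bounds by
taking $R$ large and then $\kappa$ small.

\emph{The chain transitive sets.} The eigenvalues of $L_\kappa$ have negative
real parts, so $\dot\rho_i<0$ whenever $\rho_i\ge3/2$. Thus every compact
invariant set lies in the region $\max_i\rho_i<2$, where $V=V_0$. A chain
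transitive set projects to a chain transitive set of $F$. So it lies over $M$
or over a single critical point $\rho^*\notin M$ of $U$.

The set over $\rho^*$ is a product of spheres and points. Near it $\chi=0$, so
the flow on it is isometric and the normal rates are the eigenvalues of
$-\kappa\lambda\nabla^2U(\rho^*)$. These are nonzero and at least one is
positive, so this manifold satisfies (ii).

Over $M$, equation (\ref{eq:section}) and the antisymmetry of
$L_0^i+\kappa J^i$ give
\begin{equation*}
\frac{d}{dt}\langle s^i,\zeta^i\rangle
=\kappa\lambda\big(1-\langle s^i,\zeta^i\rangle^2\big).
\end{equation*}
Hence a chain transitive set over $M$ lies in one of the $2^d$ invariant copies
of $M$ defined by $\zeta^i=\pm s^i$. On each copy the vector field is
$\kappa X$, and the linearized flow is block triangular. The directions normal
to $M$ in $\R^d$ have the rate $-\kappa\lambda$. The directions tangent to the
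$i$th sphere have the rate $-\kappa\lambda$ at $\zeta^i=s^i$ and
$+\kappa\lambda$ at $\zeta^i=-s^i$. The tangential rates are at most
$\kappa\mu$ in absolute value. So the copy with all signs positive satisfies
(i), and the other copies satisfy (ii).
\end{proof}

\subsection{Reduction to one scalar equation}

The perturbation $f$ acts on all the coordinates, while we can afford only one
feedback signal. We therefore pass to a scalar equation. Its nonlinearity will
be bounded and will involve only the derivatives of the unknown. Both features
are needed in Section \ref{sec:lv}.

\begin{proposition}[Scalar equation]
\label{prop:scalar}
There are $m\ge3$, $\kappa>0$ and a smooth bounded function
$G:\R^{m-1}\to\R$ such that
\begin{equation}
(1+D)^mw=G(Dw,\dots,D^{m-1}w), \label{eq:scalar}
\end{equation}
viewed as a vector field on $\R^m$, carries $\kappa X$.
\end{proposition}

\begin{proof}
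Let $n$ be as in Proposition \ref{prop:osc}, and let $m=2n+1$. Choose a real
function $h\in C_c^\infty(-1,1)$ such that
$\hat h(\mu)=\int h(s)e^{-\mu s}ds$ is nonzero at every $\ii\omega_j$; a narrow
bump at $0$ will do. Let $V$ be given by Proposition \ref{prop:osc}, with $\nu$
small in terms of $n$, $h$ and $r$, and let $\varphi^t$ be its flow. The
constants implicit in $O(\nu)$ below depend only on $n$ and $h$. Define
\begin{equation*}
w_i(Z)=\int h^{(i)}(s)\,\mathrm{Re}\sum_j\big(\varphi^{-s}(Z)\big)_j\,ds,
\qquad 0\le i\le m .
\end{equation*}
Then $w_{i+1}$ is the derivative of $w_i$ along $V$. By variation of constants,
$\varphi^{-s}(Z)-e^{-sL_\kappa}Z$ is bounded and has differential $O(\nu)$,
uniformly for $|s|\le1$. Therefore
\begin{equation}
w_i(Z)=\mathrm{Re}\sum_j\mu_j^i\,\hat h(\mu_j)Z_j
+\big(\text{a bounded function with differential }O(\nu)\big), \label{eq:wi}
\end{equation}
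where $\mu_j=\mu_j(\kappa)$. The numbers $\pm\ii\omega_j$ are distinct and
nonzero. By the Vandermonde determinant, the linear part of
$\Phi=(w_1,\dots,w_{2n})$ is invertible for small $\nu$, with a uniformly
bounded inverse. Hence $\Phi:\Cx^n\to\R^{2n}$ is a diffeomorphism, and
$d\Phi^{-1}$ is uniformly bounded.

Write $Q_\kappa(s)=\sum_ic_is^i$, so that $c_0=c_{2n}=1$. Since
$Q_\kappa(\mu_j)=0$, it follows from (\ref{eq:wi}) that
$b_0=\sum_ic_iw_i$ and $b_1=\sum_ic_iw_{i+1}$ are bounded and have
differentials $O(\nu)$. Put
\begin{equation*}
\Psi=(b_0+b_1)\circ\Phi^{-1},\qquad
W(q_1,\dots,q_{2n})=w_0\circ\Phi^{-1}=-\sum_{i\ge1}c_iq_i+b_0\circ\Phi^{-1},
\end{equation*}
and consider the equation
\begin{equation}
(1+D)Q_\kappa(D)w=\Psi(Dw,\dots,D^{2n}w) \label{eq:uncut}
\end{equation}
in the coordinates $q_i=D^iw$, $0\le i\le2n$. Every function
$t\mapsto w_0(\varphi^t(Z))$ is a solution. So the zero set of
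$\xi=q_0-W(q_1,\dots,q_{2n})$ is invariant, and the flow on it is smoothly
conjugate to that of $V$.

The variable $q_0$ enters the vector field of (\ref{eq:uncut}) only through a
term $-q_0$ in $\dot q_{2n}$. Thus $\dot\xi$ is an affine function of $q_0$
with slope $\partial W/\partial q_{2n}$, and it vanishes when $\xi=0$. This
gives
\begin{equation*}
\dot\xi=\frac{\partial W}{\partial q_{2n}}\,\xi=\big(-1+O(\nu)\big)\xi .
\end{equation*}
Hence every compact invariant set lies in $\{\xi=0\}$, and the new direction is
contracted at a rate of at least $1/2$. All expansion and contraction rates of
$V$ are at most $2\nu$, because $\|dV-L_0\|\le2\nu$. So if
$2\nu(r+1)<1/2$, equation (\ref{eq:uncut}) carries $\kappa X$.

Now put $v=(1+D)w$ and $o=O(D)v$. Since $O$ has degree $2n-1$ and no constant
term, $o$ is a linear function of $q_1,\dots,q_{2n}$. Equation
(\ref{eq:uncut}) reads $(1+D)^mw=(1-\kappa)o+\Psi$. Let $\chi_1$ be a smooth
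compactly supported function with values in $[0,1]$, equal to $1$ where
$|o|\le C_\kappa\sup|\Psi|+1$, and define the bounded function
\begin{equation*}
G=(1-\kappa)\chi_1(o)\,o+\Psi .
\end{equation*}
For solutions of (\ref{eq:uncut}) and of (\ref{eq:scalar}), $v$ satisfies the
equation of Lemma \ref{lem:poly}, with $k=\kappa$ and with
$k=1-(1-\kappa)\chi_1(o)$ respectively. So the compact invariant sets of both
equations lie in $\{|o|\le C_\kappa\sup|\Psi|\}$. The two equations agree near
this set, and the proposition follows.
\end{proof}

\subsection{Lotka-Volterra systems with one feedback link}
\label{sec:lv}

We next simulate (\ref{eq:scalar}) with linear growth rates. The derivatives of
$w$ are stored in a chain of logistic species. A linear growth rate cannot
produce the function $G$ itself. It can produce the \emph{time derivative} of a
sum of logarithms of populations, and this turns out to be enough.

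\begin{proposition}[One feedback link]
\label{prop:lv}
Let $\kappa$ be as in Proposition \ref{prop:scalar}. For every
$\varepsilon>0$ there are a system
\begin{equation}
\dot u_i=u_i\big(c_i+(Bu)_i\big),\quad i=1,\dots,p,\qquad
B=T-e_1e_{p-1}^T, \label{eq:lv}
\end{equation}
with $p\geq3$ and $T$ lower triangular with negative diagonal entries, and a
compact set $\hat K\subset(0,\infty)^p$, such that\newline
(1) the system carries on $\hat K$ a field at $C^r$ distance less than
$\kappa\varepsilon$ from $\kappa X$;\newline
(2) for all coefficients sufficiently close to $(c,B)$, every positive solution
exists for all $t\ge0$ and eventually stays in $\hat K$.
\end{proposition}

\begin{proof}
For $1\le k\le m-1$ put $z_k=(1+D)^{m-1-k}Dw$, and put
$\theta=w+\sum_kz_k=(1+D)^{m-1}w$. These are linear coordinates for
(\ref{eq:scalar}), and $G$ is a function of $z=(z_1,\dots,z_{m-1})$ alone. The
equation becomes
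\begin{equation}
\dot z_1=G(z)-\theta-z_1,\qquad \dot z_k=z_{k-1}-z_k\quad(2\le k\le m-1),\qquad
\dot\theta=G(z)-\theta . \label{eq:chain}
\end{equation}
Let $G_*=1+\sup|G|$. Choose a closed cube $K$ whose interior contains
$[-3G_*,3G_*]^m$ and all the manifolds $\Lambda_i$ of (\ref{eq:chain}).

Let $I_0\equiv1,I_1,\dots,I_J$ be affine functions of $y=(y_1,\dots,y_{m-1})$
which are positive on the box $\mathcal B=[0,3]^{m-1}$. Let
$\beta_0=0,\beta_1,\dots,\beta_J$ be real numbers and let
$g=\sum_j\beta_j\log I_j$. For $\tau>0$ consider
\begin{equation}
\begin{aligned}
D\log y_1&=2-y_m-y_1,\\
D\log y_k&=y_{k-1}-y_k &&(2\le k\le m-1),\\
D\log v_j&=\big(I_j(y)-v_j\big)/\tau &&(0\le j\le J),\\
D\log y_m&=1-y_m-\textstyle\sum_j\beta_j\big(I_j(y)-v_j\big)/\tau .
\end{aligned}
\label{eq:species}
\end{equation}
With the species ordered as $y_1,\dots,y_{m-1},v_1,\dots,v_J,y_m,v_0$, this has
the form (\ref{eq:lv}). The only entry above the diagonal is the effect of
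$y_m$ on $y_1$. The species $v_0$ interacts with no other; it will be the third
strategy of the cycle.

For $\sigma>0$ we use the coordinates
\begin{equation}
z_k=\frac{\log y_k}{\sigma}\ \ (k<m),\qquad
\theta=\frac{\log y_m+\sum_j\beta_j\log v_j}{\sigma},\qquad
\psi_j=\log\frac{v_j}{I_j(y)} . \label{eq:coord}
\end{equation}
Then $y_m=\exp\big(\sigma\theta-g(y)-\sum_j\beta_j\psi_j\big)$, and
(\ref{eq:species}) becomes
\begin{gather}
\dot z_1=\frac{2-y_m-y_1}{\sigma},\qquad
\dot z_k=\frac{y_{k-1}-y_k}{\sigma},\qquad
\dot\theta=\frac{1-y_m}{\sigma}, \label{eq:slow}\\
\tau\dot\psi_j=I_j(y)\big(1-e^{\psi_j}\big)-\tau D\log I_j(y). \notag
\end{gather}
Here $D\log I_j(y)$ is a smooth function of $(z,\theta,\psi)$ which does not
depend on $\tau$. So the system has the form required in Lemma
\ref{lem:persist}(2). We now choose $\sigma$, $g$ and $\tau$, in this order.

Let $G_1$ be smooth with compact support, with $|G_1|\le|G|$ and $G_1=G$ near
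the projection of $K$ to the $z$ coordinates. The function
$g_1(y)=\sigma G_1(\sigma^{-1}\log y)$, extended by zero, is smooth on
$\mathcal B$, and $\sup|g_1|<\sigma G_*$. If we put $\psi=0$ and replace $g$ by
$g_1$, then $y_m=e^{\sigma(\theta-G(z))}$ near $K$. The field (\ref{eq:slow})
then converges to (\ref{eq:chain}) in $C^{r+1}$ near $K$ as $\sigma\to0$. Fix
$\sigma$ small.

The functions $\sum_j\beta_j\log I_j$ are dense in $C^{r+1}(\mathcal B)$.
Indeed, their closure is a linear space which contains the constants. It also
contains $\log(1+t\ell)$ for every linear form $\ell$ and all small $t$.
Differentiating at $t=0$ shows that it contains all powers of $\ell$, and these
span the polynomials. So we may fix $g$ as close to $g_1$ as we wish, and in
particular with $\sup_{\mathcal B}|g|<\sigma G_*$.

By the two parts of Lemma \ref{lem:persist}, statement (1) holds for small
$\tau$ with $\hat K=K\times\{|\psi|\le\psi_*\}$. Statement (2) follows for
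small $\tau$ from the next lemma, which is proved in the Appendix.
\end{proof}

\begin{lemma}[Global bounds]
\label{lem:bounds}
Let $\sigma$ be small in terms of $G_*$, and let
$\sup_{\mathcal B}|g|<\sigma G_*$. There is a constant $C$ such that the
following holds for every small $\tau$. In each Lotka-Volterra system whose
coefficients are sufficiently close to those of (\ref{eq:species}), every
positive solution exists for all $t\ge0$ and eventually satisfies
$|z_k|<3G_*$, $|\theta|<3G_*$ and $|\psi_j|\le C\tau$ for all $k$ and $j$.
\end{lemma}

\subsection{Decomposition of the game}

It remains to turn the triangular matrix $T$ into a potential game. When two
strategies interact symmetrically and one of them is much rarer than the other,
the influence runs essentially in one direction. We apply this to all pairs at
once, using the correspondence of \citet{Hofbauer81} between replicator and
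Lotka-Volterra equations.

\medskip
\begin{proof}[Proof of Theorem \ref{thm:main}]
Take the system of Proposition \ref{prop:lv}, and let $l=p+1$. For a game
$A=(a_{ij})$ and $\delta>0$, the variables $u_i=\delta^{-i}x_i/x_l$,
$1\le i\le p$, transform (\ref{eq:rep}) on $\mathrm{int}\,\Delta$ into
\begin{equation}
\dot u_i=\frac{u_i}{1+\sum_j\delta^ju_j}
\Big(a_{il}-a_{ll}+\sum_{j=1}^p(a_{ij}-a_{lj})\delta^ju_j\Big). \label{eq:chart}
\end{equation}
The matrix $T'=T-e_pe_{p-1}^T$ is lower triangular with negative diagonal
entries, and $B=T'-(e_1-e_p)e_{p-1}^T$. Let $S_0$ be the symmetric $l\times l$
matrix with
\begin{equation*}
(S_0)_{ij}=T'_{ij}\,\delta^{-j}\quad(1\le j\le i\le p),\qquad
(S_0)_{il}=c_i\quad(i\le p),\qquad (S_0)_{ll}=0,
\end{equation*}
and define
\begin{equation*}
A=S_0-\delta^{-(p-1)}ab^T,\qquad a=e_1-e_p,\quad b=e_{p-1}-e_p .
\end{equation*}
By (\ref{eq:rps}), $A=S+\eta N$, where $\eta=\frac12\delta^{-(p-1)}$ and
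$S=S_0-\eta(ab^T+ba^T)$.

We have $a_{il}-a_{ll}=c_i$. For $i,j\le p$, the number $(S_0)_{ij}\delta^j$
equals $T'_{ij}$ if $j\le i$, and equals $T'_{ji}\delta^{j-i}$ if $j>i$. The
rank one term contributes $-(e_1-e_p)(e_{p-1}-\delta e_p)^T$ to the matrix
$(a_{ij}\delta^j)$, and $a_{lj}\delta^j=c_j\delta^j$. Hence
\begin{equation*}
(a_{ij}-a_{lj})\delta^j=B_{ij}+O(\delta).
\end{equation*}
Also $1+\sum_j\delta^ju_j\to1$ in $C^{r+1}$ on compact sets. Fix a small
$\delta$. For $A$ and for all games sufficiently close to it, (\ref{eq:chart})
has the same orbits as a system covered by Proposition \ref{prop:lv}(2). So
every interior orbit eventually stays in $\hat K$, which proves (2). By Lemma
\ref{lem:persist}(1), (\ref{eq:chart}) carries on $\hat K$ a field at distance
less than $\kappa\varepsilon$ from $\kappa X$. Dividing all payoffs by $\kappa$
gives (3) with $\Lambda=\Lambda_0$, and does not affect the other statements.

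The $\omega$-limit set of an interior orbit is a chain transitive subset of
$\hat K$, so it lies in some $\Lambda_i$. For $i\ge1$ the orbits converging to
$\Lambda_i$ fill countably many submanifolds of positive codimension. This
proves (4).

For (1), the $p\times p$ matrix with entries $\delta^{(i+j)/2}(S_0)_{ij}$ tends
to the diagonal part of $T'$ as $\delta\to0$. So there is $c_*>0$ such that,
for small $\delta$ and every nonzero $z=(\xi,-\sum_i\xi_i)\in T\Delta$,
\begin{equation*}
z^TS_0z\le-c_*\delta^{-1}|\xi|^2-2\Big(\sum_i\xi_i\Big)\Big(\sum_ic_i\xi_i\Big)<0 .
\end{equation*}
Thus $S_0$ is a strictly stable potential game. On the hyperplane $a^Tz=0$ of
$T\Delta$ we have $z^TSz=z^TS_0z$, so $PSP$ has at least $l-2$ negative
eigenvalues. The remaining eigenvalue on $T\Delta$ is positive. Otherwise $A$
would be stable, and $\Lambda$ would contain a rest point by Proposition
\ref{prop:sharp}(1) below. This is impossible once $\varepsilon$ is small
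enough for $Y$ to have no zeros, as we may assume. Finally, for $z=e_p-e_l$ we
have $z^TSz=T_{pp}\delta^{-p}+O(\delta^{-(p-1)})$, so that
$\eta/\|PSP\|=O(\delta)$.

For the last assertion, define $S_0$ with $T$ in place of $T'$, and take
$A=S_0-\delta^{-(p-1)}e_1e_{p-1}^T$. The same computations show that $S_0$ is
strictly stable and that (2)--(4) hold.
\end{proof}

\section{Applications of the Realization}

\subsection{Potential games, stable games and rest points}

The following elementary proposition, whose proof does not use Theorem
\ref{thm:main}, shows that the cycle and the positive eigenvalue are both
needed. It also shows that some hypothesis on the zeros of $X$ is needed, even
if all games are allowed.

\begin{proposition}[Sharpness]
\label{prop:sharp}
Let $\Lambda\subset\mathrm{int}\,\Delta$ be a nonempty compact invariant set of
(\ref{eq:rep}) which attracts all nearby orbits.\newline
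(1) If $A$ is a potential game or a stable game, then $\Lambda$ contains a rest
point.\newline
(2) For any $A$, if $\Lambda$ contains two rest points, then neither is
isolated among the rest points in $\Lambda$.
\end{proposition}

\begin{proof}
(1) In a potential game the potential increases strictly along nonconstant
orbits. So it attains its maximum over $\Lambda$ at a rest point.

Let $A$ be stable. Along an orbit in $\Lambda$ the functions $\log(x_i/x_j)$
are bounded, and their derivatives are $(Ax)_i-(Ax)_j$. So any limit point
$x^*$ of the time averages of this orbit is an interior rest point. The
function $H(x)=\sum_ix_i^*\log x_i$ satisfies
$\dot H=-(x-x^*)^TA(x-x^*)\ge0$, and $x^*$ is its only local maximum. If
$x^*\notin\Lambda$, there are points arbitrarily close to $\Lambda$ at which
$H>\max_\Lambda H$. Their orbits cannot converge to $\Lambda$.

(2) The interior rest points are defined by linear equations, so the segment
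joining two of them consists of rest points. Those near an end of the segment
are attracted by $\Lambda$, and hence belong to $\Lambda$.
\end{proof}

Nondegenerate zeros persist, and remain isolated, under $C^1$-small
perturbations. So if $X$ has two of them, statement (3) of Theorem
\ref{thm:main} fails for every game once $\varepsilon$ is small. On the other
hand, any vector field loses its zeros when it is combined with a rotation.

\begin{corollary}[Flows with rest points]
Let $X$ be any smooth vector field on a closed manifold $M$. Then the
conclusions of Theorem \ref{thm:main} hold for the field
$(X,\partial/\partial\phi)$ on $M\times S^1$.
\end{corollary}

\subsection{Return maps and chaotic attractors}

The suspension of a diffeomorphism has no rest points. A vector field
$C^r$-close to it has the same global cross section and a $C^r$-close return
map. This gives the following.

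\begin{corollary}[Return maps]
Let $f$ be a smooth diffeomorphism of a closed manifold $\Sigma$. There is a
permanent game $S+\eta N$, with $S=S^T$, in which almost every orbit converges
to an invariant manifold that has $\Sigma$ as a global cross section, with a
return map as $C^r$-close to $f$ as we wish.
\end{corollary}

For structurally stable flows the approximation error disappears up to orbit
equivalence. The next statement applies, for example, to the geodesic flow of a
closed hyperbolic surface.

\begin{corollary}[Robust chaos]
Let $X$ generate a smooth transitive Anosov flow on a closed manifold. There is
an open set of permanent games, containing a game $S+\eta N$ with $S=S^T$, in
each of which almost all orbits have the same $\omega$-limit set $\Lambda$, and
the flow on $\Lambda$ is orbit equivalent to that of $X$.
\end{corollary}

\begin{proof}
Apply Theorem \ref{thm:main}. For small $\varepsilon$ the field $Y$ is Anosov
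and is orbit equivalent to $X$ \citep{Anosov67}. As $\Lambda$ is normally
attracting, it is a transitive hyperbolic attractor of the smooth flow
(\ref{eq:rep}). Almost every orbit in the basin of such an attractor is
equidistributed with respect to a measure whose support is the attractor
\citep{BR75}. The basin has full measure by Theorem \ref{thm:main}(4).
\end{proof}

\section{Conclusion}

The decomposition of a game isolates two obstructions to convergence: the
Rock-Paper-Scissors components, and the positive eigenvalues of the
anti-zero-sum part. If either is absent, every interior attractor of the
replicator dynamics contains a rest point. With one of each, any flow without
rest points on a closed manifold can be approximated on an invariant manifold
which attracts almost all orbits.

The construction has its costs. We have no useful bound on the number of
strategies, the payoffs range over many orders of magnitude, and the attractor
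lies near a vertex of the simplex. In particular the theorem is compatible with
the expectation of \citet{HR11} that a \emph{fixed} generic potential game
keeps a gradient-like dynamics under small enough perturbations. We have not
determined which vector fields with exactly one zero satisfy the conclusions of
Theorem \ref{thm:main}.

\appendix

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:persist}}

\begin{proof}
(1) We use the persistence theorem of \citet{Fenichel71} and
\citet[Theorem 4.1]{HPS77}. It states that a compact $k$-normally hyperbolic
manifold of a $C^k$ field has a neighborhood in which, for every $C^k$-close
field, the largest invariant set is a $C^k$-close $k$-normally hyperbolic
manifold, with the same dimensions of $E^s$ and $E^u$. This gives manifolds
$\Lambda_i'$ satisfying (i) and (ii), and it gives $Y'\to Y$ in $C^r$.

Suppose that (iii) fails along a sequence $V'\to V$. Then there are chain
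transitive sets of $V'$ in $K$ which lie in no $\Lambda_i'$. A subsequence of
them converges in the Hausdorff metric to a compact $V$-invariant set
$C\subset K$. Pseudo-orbits may be taken with time steps in $[T,2T]$, and the
flows converge uniformly over such times. So $C$ is chain transitive, and it
lies in some $\Lambda_i$. The approximating sets then lie in the above
neighborhood of $\Lambda_i$, and hence in $\Lambda_i'$. This is a
contradiction.

(2) We use the slow manifold theorem \citep[Theorem 9.1]{Fenichel79}. For small
$\tau$ it provides a locally invariant graph $\psi=h_\tau(\xi)$ over a
neighborhood of $K$, with $h_\tau\to0$ in $C^{r+2}$. The graph contains every
compact invariant subset of $K\times\{|\psi|\le\psi_*\}$, for some fixed
$\psi_*>0$. The directions transverse to it are contracted at a rate of order
$1/\tau$. The field on the graph is $a(\xi,h_\tau(\xi))$, which tends to $V$ in
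$C^{r+1}$, so (1) applies to it. Its rates stay bounded as $\tau\to0$. Hence
the transverse directions can be added to $E^s$ without affecting (i) or (ii).
\end{proof}

\subsection{Proof of Lemma \ref{lem:poly}}

\begin{proof}
For $s=\ii\tan\phi$ we have $(1+s)^{2n}=e^{2n\ii\phi}/\cos^{2n}\phi$. Hence
$E(s)=\cos(2n\phi)/\cos^{2n}\phi$, which gives (1). We also get
$O(s)/E(s)=\ii\tan(2n\phi)$, so the residue of $O/E$ at $\pm\ii\omega_j$ is
$(1+\omega_j^2)/(2n)$. Therefore
\begin{equation*}
\frac{O(s)}{E(s)}=\sum_j\frac{b_j^2\,s}{s^2+\omega_j^2},\qquad
b_j=\sqrt{(1+\omega_j^2)/n}.
\end{equation*}
Let $E_j(s)=E(s)/(s-\ii\omega_j)$ and $\zeta_j=b_jE_j(D)v$. The polynomials
$E_j$ and their complex conjugates form a basis of the polynomials of degree
less than $2n$. So $\zeta\in\Cx^n$ is a linear change of the coordinates
$(v,\dots,D^{2n-1}v)$. Writing $o=O(D)v$, we have
\begin{equation*}
o=\langle b,\zeta\rangle,\qquad \dot\zeta=L_0\zeta+(\Psi-ko)\,b,\qquad
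D|\zeta|^2\le-2\kappa o^2+2|o||\Psi| .
\end{equation*}
For $k=1$ and $\Psi=0$ the equation is $(1+D)^{2n}v=0$. It has a positive
definite quadratic Lyapunov function $H_1$ with $\dot H_1=-|\zeta|^2$. For
general $k$ and $\Psi$ we then have
$\dot H_1\le-|\zeta|^2+C|\zeta|(|o|+|\Psi|)$. If $\gamma$ is large in terms of
$\kappa$, the form $H=H_1+\gamma|\zeta|^2$ thus satisfies
\begin{equation*}
\dot H\le-\tfrac12|\zeta|^2+C'\Psi^2\le-c'H+C'\Psi^2 ,
\end{equation*}
with $c',C'>0$ depending only on $n$ and $\kappa$. Taking $k=\kappa$ and
$\Psi=0$ shows that the roots of $Q_\kappa$ have negative real parts. For a
solution bounded on $\R$ we obtain $H\le(C'/c')\sup\Psi^2$, which proves (2).
\end{proof}

\subsection{Proof of Lemma \ref{lem:bounds}}

\begin{proof}
We first show that solutions are bounded. Write the system in the form
(\ref{eq:lv}). Since $T$ is lower triangular with negative diagonal entries,
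the quadratic form $\sum_{i,j}\alpha^iT_{ij}u_iu_j$ is negative definite for
small $\alpha>0$. The feedback link adds $-\alpha u_1u_{p-1}$, which is
nonpositive on the positive orthant. Hence
\begin{equation*}
D\sum_i\alpha^iu_i\le C_0|u|-c_0|u|^2
\end{equation*}
with $c_0>0$, uniformly for all nearby coefficients. So positive solutions
exist for all $t\ge0$ and enter a fixed bounded set. From then on they satisfy
(\ref{eq:species}) up to additive errors on the right hand sides. For each
fixed $\tau$, these errors are as small as we wish if the coefficients are
close enough. All inequalities below are meant for large $t$, and their
constants do not depend on $\tau$.

We use the following comparison. Suppose that $u>0$ and
$D(\log u+\gamma)=a(t)-u$, where $|\gamma(t)|\le\gamma_*$. The function
$ue^\gamma$ solves a logistic equation whose self-limitation coefficient lies
in $[e^{-\gamma_*},e^{\gamma_*}]$. Hence, for constants $a_\pm>0$,
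\begin{equation}
a\le a_+\ \Longrightarrow\ \limsup u\le a_+e^{2\gamma_*},\qquad
a\ge a_-\ \Longrightarrow\ \liminf u\ge a_-e^{-2\gamma_*}. \label{eq:logistic}
\end{equation}

Since $y_m>0$, we can apply (\ref{eq:logistic}) with $\gamma=0$ to
$y_1,\dots,y_{m-1}$ in turn, and we find that $y\in\mathcal B$. Then each
$I_j(y)$, and therefore each $v_j$, lies between two positive constants. So
$\gamma=\sum_j\beta_j\log v_j$ is bounded by a constant. Up to a small error,
\begin{equation}
D(\log y_m+\gamma)=1-y_m , \label{eq:last}
\end{equation}
so $y_m$ is bounded by a constant as well. It follows that
$\dot y_1,\dots,\dot y_{m-1}$ and $D\log I_j(y)$ are bounded by constants. Thus
\begin{equation*}
\tau\dot\psi_j=I_j(y)\big(1-e^{\psi_j}\big)+O(\tau),
\end{equation*}
and $|\psi_j|\le C\tau$ when $\tau$ is small.

Now $\gamma=g(y)+\sum_j\beta_j\psi_j$ and
$\sup_{\mathcal B}|g|<\sigma G_*$. So for small $\tau$ we have
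$|\gamma|\le\gamma_*$ with a constant $\gamma_*<\sigma G_*$. Applying
(\ref{eq:logistic}) to (\ref{eq:last}) once more gives
$|\log y_m|<2\sigma G_*$, and hence $|\theta|<3G_*$ by (\ref{eq:coord}). Also
$|y_m-1|<e^{2\sigma G_*}-1$. By (\ref{eq:logistic}) this bound passes in turn
to $|y_1-1|,\dots,|y_{m-1}-1|$, up to arbitrarily small errors. For small
$\sigma$ we conclude that $|\log y_k|<3\sigma G_*$, that is, $|z_k|<3G_*$.
\end{proof}

\end{document}
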